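\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ri}{ri}
\newtheorem{proposition}{Proposition}[section]

\begin{document}
\title{Recovering the Targets of the Generalized Heron Problem from Its Objective Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chi and Lange minimize a weighted sum of distances to convex sets by a majorization-minimization (MM) algorithm assembled from the individual sets. We ask whether the sum determines the sets, or at least the algorithm. To answer, we find all linear relations among the distance functions of closed convex sets in $\R^d$. They are generated by the relations among indicator functions and by halfspace identities of the kind behind Viviani's theorem. No smoothness is assumed. For bounded sets in dimension at least two, it follows that the objective determines the MM algorithm, and that it determines the sets themselves when they are disjoint. In the plane we also describe exactly what the objective reveals far from the sets. There analytic and infinitely differentiable sets behave differently.
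\end{abstract}

\section{Introduction.}

The generalized Heron problem of Mordukhovich, Nam, and Salinas \cite{MNS} starts from nonempty closed convex sets $C_1,\ldots,C_k$ in $\R^d$, which we call targets. In weighted form it reads
\begin{equation}\label{eq:heron}
\text{minimize } D(x)=\sum_{i=1}^k\gamma_i\,d(x,C_i)\text{ over a closed convex set } S,
\end{equation}
where $d(x,C)$ is Euclidean distance. Chi and Lange \cite{CL} derive from the MM principle the iteration $x_{m+1}=P_S[\psi_\epsilon(x_m)]$. Here $P$ denotes projection, $\epsilon>0$ is a smoothing parameter, and
\begin{equation}\label{eq:mm}
\psi_\epsilon(x)=\frac{\sum_i w_iP_{C_i}(x)}{\sum_i w_i},
\qquad w_i=\frac{\gamma_i}{\sqrt{d(x,C_i)^2+\epsilon}}.
\end{equation}
A gradient step depends only on the function $D$. The MM step comes from majorizing $D$ term by term, so it appears to depend on how $D$ is written. Can two lists of targets have the same objective? If so, must they produce the same algorithm?

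An old theorem suggests caution. In the 17th century Viviani showed that the distances from a point inside an equilateral triangle to its sides have a constant sum. Distances can therefore cancel, and our questions amount to asking for all the ways in which they do. Two special cases are well understood. Distances to distinct points are linearly independent, and Schoenberg \cite{Schoenberg} proved that even the matrix of their mutual distances is nonsingular. Distances to halfspaces are the rectified linear units of neural networks, and their relations are described by Dereich and Kassing \cite[Lemma 3.1]{DK}. In both cases the singularities of different terms are easy to tell apart. The boundaries of general convex sets can be rough and can touch one another in complicated ways.

Other work comes near the question without settling it. Bauschke, Bui, and Wang \cite{BBW} determine when a linear combination of projections is a projection, which is a problem about squared distances. Ghrist and Robinson \cite{GR} locate targets with a transform that integrates Euler characteristics over concentric spheres, and they leave its inversion open. The objective $D$ is essentially the analogous transform with balls in place of spheres. Recent papers on the Heron problem, such as \cite{HC,NCP}, study its solutions rather than the uniqueness of its data. We know of no earlier classification for general convex targets.

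Our answer is phrased in terms of the \emph{coverage function}
\[
h(x)=\sum_{i=1}^k\gamma_i1_{C_i}(x),
\]
the total weight of the targets containing $x$. Allow the weights to have either sign. We prove that $D$ vanishes identically if and only if
\begin{equation}\label{eq:sign}
h=b_0+\sum_{j=1}^q b_j\sgn\ell_j
\end{equation}
for constants $b_j$ and affine functions $\ell_j$ with unit gradients satisfying $\sum_jb_j\ell_j=0$. Here $\sgn0=0$. In fact the form (\ref{eq:sign}) is forced as soon as $D$ is differentiable, so a linear combination of distance functions that is differentiable everywhere is affine. We also show that the MM maps carry exactly the same information as $h$. Thus Viviani's identity and its relatives are the only reason that an objective can fail to determine its MM algorithm.

After collecting some background, we relate the coverage function to the MM algorithm and look at a few examples. We then prove the classification. The last part of the paper takes up planar targets that can be observed only from a distance.

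\section{Background on Convex Sets.}

A \emph{system} is a finite list of nonempty closed convex sets $C_i$ with real weights $\gamma_i$. It has an objective $D$ and a coverage function $h$. It is a \emph{Heron system} if the weights are positive and sum to 1. We subtract one system from another by negating its weights and joining the lists.

The following facts can be found in \cite{Rockafellar,Schneider}. The function $d(x,C)^2$ has gradient $2[x-P_C(x)]$, so $d(x,C)$ is differentiable off $C$. The boundary of a convex set has Lebesgue measure zero. For any point $y$, the cone
\[
K_C(y)=\{t(z-y):t>0,\ z\in C\}
\]
is convex, and its relative interior is obtained by restricting $z$ to the relative interior $\ri C$ \cite[Theorem 6.6 and Corollary 6.8.1]{Rockafellar}. When $y\in C$, the closure of $K_C(y)$ is the tangent cone $T_C(y)$. In this case the sets $(C-y)/t$ increase to $K_C(y)$ as $t$ decreases to 0, and hence
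\begin{equation}\label{eq:dir}
\lim_{t\downarrow0}\frac{d(y+tv,C)}{t}=d(v,T_C(y)).
\end{equation}

We also need Hadwiger's construction of the Euler characteristic \cite[Section I.7]{Barvinok}. It says that for closed convex sets $K_i$, possibly empty,
\begin{equation}\label{eq:euler}
\sum_i\gamma_i1_{K_i}\equiv0\quad\text{implies}\quad\sum_{i:\,K_i\ne\emptyset}\gamma_i=0.
\end{equation}
Throughout, $B(x,r)$ is a closed ball and $u(\theta)=(\cos\theta,\sin\theta)$.

\section{The Coverage Function and the MM Algorithm.}

At a point $x$ the MM algorithm sees only the weighted projections of $x$. We record them in the measure
\[
\mu_x=\sum_i\gamma_i\,\delta_{P_{C_i}(x)}.
\]
Our first proposition is a form of the known additivity of the nearest point map, which underlies the theory of curvature measures \cite[Chapter 4]{Schneider}. We prove the local version needed later.

\begin{proposition}\label{prop:mu}
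If $h=0$ on $B(x,r)$, then $\mu_x$ gives zero mass to each point of $B(x,r)$. Moreover, $h\equiv0$ if and only if $\mu_x=0$ for all $x$.
\end{proposition}
\begin{proof}
Since $\mu_x(\{x\})=h(x)$, both claims follow once we treat a point $y$ with $0<\rho=\|y-x\|\le r$. Choose $\rho'\in(0,\rho)$ so that no distance $d(x,C_i)$ lies in $(\rho',\rho)$. Let $B=B(x,\rho')$, and let $Q$ be the convex hull of $B$ and $y$. Every point of $Q$ other than $y$ is at distance less than $\rho$ from $x$. Therefore $C_i$ meets $Q$ and misses $B$ exactly when $P_{C_i}(x)=y$. Apply (\ref{eq:euler}) to the identities $h1_Q\equiv0$ and $h1_B\equiv0$ and subtract.
\end{proof}

Because $D(x)=\int\|x-y\|\,d\mu_x(y)$, two systems with the same coverage function have the same objective. For the MM algorithm this implication can be reversed.

\begin{proposition}\label{prop:mm}
Two Heron systems have the same maps $\psi_\epsilon$ for all $\epsilon>0$ if and only if they have the same coverage function.
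\end{proposition}
\begin{proof}
The numerator and denominator in (\ref{eq:mm}) are integrals against $\mu_x$. Thus equal coverage functions give equal maps.

For the converse, let $C$ and $C'$ be targets from either system. In the interior of the closed set $\{x:d(x,C)=d(x,C')\}$, differentiation of the squared distances gives $P_C(x)=P_{C'}(x)$. The boundary of this set is nowhere dense. Hence there is a dense set of points $x$ at which equidistant targets always have equal projections. Fix such an $x$. Let $y_1,y_2,\ldots$ be its distinct projections, and let $m_a$ and $\tilde m_a$ be the weights the two systems put on $y_a$. The distances $\rho_a=\|x-y_a\|$ are distinct. With $W_a=(\rho_a^2+\epsilon)^{-1/2}$, clearing denominators in $\psi_\epsilon(x)=\tilde\psi_\epsilon(x)$ yields
\[
\sum_{a<b}(m_a\tilde m_b-\tilde m_am_b)(y_a-y_b)W_aW_b=0.
\]
Analytic continuation in $\epsilon$ around $-\rho_a^2$ changes the sign of $W_a$ alone. The identity therefore holds with arbitrary signs attached to the $W_a$, and each of its coefficients must vanish. Summing $m_a\tilde m_b=\tilde m_am_b$ over $b$ gives $m_a=\tilde m_a$. Thus $\mu_x=\tilde\mu_x$ on a dense set. Since $\int\phi\,d\mu_x$ is continuous in $x$ for continuous $\phi$, equality holds everywhere, and $h=\tilde h$.
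\end{proof}

It remains to learn how much of $h$ is lost in passing to $D$. Call a function of the form (\ref{eq:sign}) a \emph{sign sum}, whether or not $\sum_jb_j\ell_j$ vanishes. We always take the $\ell_j$ to have unit gradients and distinct zero hyperplanes. Then $b_j$ is half the jump across the $j$th hyperplane, so it is unaffected by ignoring a set of measure zero. Now $d(x,\R^d)=0$, and
\[
\sgn\ell=1_{\{\ell\ge0\}}-1_{\{\ell\le0\}},\qquad
d(x,\{\ell\ge0\})-d(x,\{\ell\le0\})=-\ell(x).
\]
By Proposition~\ref{prop:mu}, every system whose coverage function is the sign sum (\ref{eq:sign}) has the affine objective
\begin{equation}\label{eq:affine}
D=-\sum_{j=1}^qb_j\ell_j.
\end{equation}

\section{Examples.}

The first two examples display the two kinds of relations. The others mark the limits of what can be proved.

\subsection{A Disk Cut in Half.}
Let one system consist of the two closed halves of a disk. Let the other consist of the whole disk and the dividing diameter. With all weights $\frac12$, the coverage functions agree. The two systems share no target, yet they have the same objective and the same MM iterates for every $S$, $\epsilon$, and starting point.

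\subsection{Viviani's Halfplanes.}
Let $n_1,n_2,n_3$ be unit vectors in $\R^2$ with sum zero, and put $\ell_j(x)=\langle n_j,x\rangle$. The identity $\ell_1+\ell_2+\ell_3=0$ is Viviani's theorem, with signed distances, for a triangle shrunk to a point. With weights $\frac13$, the three halfplanes $\{\ell_j\le0\}$ have the same objective as the three halfplanes $\{\ell_j\ge0\}$. Their MM maps differ, since (\ref{eq:mm}) gives respectively
\[
\psi_\epsilon(n_1)=\bigl[1-\tfrac12\sqrt\epsilon+O(\epsilon)\bigr]n_1
\quad\text{and}\quad
\tilde\psi_\epsilon(n_1)=\bigl[1-\sqrt\epsilon+O(\epsilon)\bigr]n_1.
\]

\subsection{Intervals on the Line.}
When $d=1$, a nonzero sign sum can have bounded support. The identity $|x|+|x-1|-2d(x,[0,1])=1$ and its translate show that the targets $[0,1],\{2\},\{3\}$ with weights $\frac12,\frac14,\frac14$ have the same objective as $[2,3],\{0\},\{1\}$ with the same weights. Thus even bounded disjoint targets cannot be recovered on the line.

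\subsection{Changing the Rules.}
In the plane the same failure occurs if we give up Euclidean distance, convexity, or finiteness. The two pairs of opposite corners of the unit square have equal sums of squared distances to any point, and equal sums of $\ell_1$ distances. If $B$ is the unit disk, then its nonconvex boundary satisfies $d(x,\partial B)+\|x\|-2d(x,B)=1$. Finally, the average of $\|x-a\|$ over $a\in\partial B$ is a convex function $\phi$ of $\|x\|$ with $\phi(0)=1$ and $\phi'(0)=0$. It therefore equals
\[
1+\int_0^\infty d(x,B(0,s))\,d\phi'(s),
\]
and a continuum of points imitates a continuum of disks. In the last two identities the constant disappears on subtracting a translate.

\section{Identifiability Theory.}

Our plan is to examine a system under magnification. Its \emph{tangent system} at $y$ consists of the cones $T_i=T_{C_i}(y)$, with weights $\gamma_i$, for those targets that contain $y$. Write $D_y$ and $h_y$ for its objective and coverage function, and note that $h_y(0)=h(y)$. By (\ref{eq:dir}), the directional derivative of $D$ at $y$ is $D_y$ plus a linear function. Hence $D_y$ is linear whenever $D$ is differentiable at $y$.

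Call a nonzero vector $v$ \emph{generic at $y$} if it lies on the boundary of none of the cones $K_{C_i}(y)$, including those with $y\notin C_i$. Almost every vector is generic. If $y\in C_i$, a generic vector is either in $K_{C_i}(y)$ or outside $T_i$. Consequently
\begin{equation}\label{eq:generic}
h(y+tv)=h_y(v)\quad\text{for generic $v$ and all small $t>0$}.
\end{equation}
A single magnification loses information, since it cannot tell a disk from a tangent halfplane. The next two propositions show that enough survives if we magnify at every point.

\begin{proposition}\label{prop:constant}
If $h_y$ is a constant function for every $y$ in an open set $U$, then $h$ is locally constant on $U$.
\end{proposition}
\begin{proof}
Let $v$ be generic at $y$, let $p=y+sv$ with $s>0$, and let $w=\pm v$. We claim that $h(p+tw)=h_p(w)$ for all small $t>0$. Only targets $C$ containing $p$ matter. If $p+tw\in C$ for some $t>0$, then the same holds for all smaller $t$, and $w\in T_C(p)$. Suppose instead that $p+tw\notin C$ for all $t>0$. We must show that $w\notin T_C(p)$.

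This is clear if $w$ is not parallel to the affine hull of $C$. If it is parallel, then $p\notin\ri C$. Since $v$ is generic and belongs to $K_C(y)$, it is interior to $K_C(y)$. The ray from $y$ through $p$ therefore contains a point $z\in\ri C$, and necessarily $z=p-\tau w$ with $\tau>0$. Take a hyperplane that supports $C$ at $p$ without containing $C$. Its outward normal $n$ satisfies $\langle n,\cdot\rangle\le0$ on $T_C(p)$ and $\langle n,z-p\rangle<0$. Thus $\langle n,w\rangle>0$, and the claim follows.

Now let $y$ lie in an open ball $V\subset U$. Because $h_p\equiv h(p)$ for $p\in V$, the claim and (\ref{eq:generic}) make $h$ locally constant along the part in $V$ of every generic ray from $y$. Hence $h=h(y)$ almost everywhere on $V$. This is true for every $y\in V$, so $h$ is constant on $V$.
\end{proof}

\begin{proposition}\label{prop:glue}
Let $U$ be a connected open set whose intersection with each hyperplane is connected or empty. If $h_y$ is a sign sum for every $y\in U$, then $h$ agrees on $U$ with a sign sum.
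\end{proposition}
\begin{proof}
Say that a hyperplane separates two sets if they lie in opposite closed halfspaces bounded by it. For each pair $C_i,C_j$ that can be separated, with $i=j$ allowed, choose one separating hyperplane. Let $\mathcal H$ be the resulting finite collection.

Fix $y\in U$. Letting $t$ decrease to 0 in $h_y(v)=h_y(tv)$ shows that $h_y$ can be written using only hyperplanes through the origin. We first prove that if $\sgn\langle n,\cdot\rangle$ occurs in $h_y$ with coefficient $b\ne0$, then $y+n^\perp\in\mathcal H$.

Choose $w\in n^\perp$ off the other hyperplanes of $h_y$ and off the boundaries, relative to $n^\perp$, of all the sets $T_i\cap n^\perp$. For small $t>0$ we have $h_y(w+tn)-h_y(w)=b$. Since the cones are closed and convex, some $T_i$ contains $w$ but no point $w+tn$ with $t>0$. This cone contains a neighborhood of $w$ in $n^\perp$, so convexity forces $\langle n,\cdot\rangle\le0$ on $T_i$. Likewise some $T_j$ contains a neighborhood of $w$ in $n^\perp$ and satisfies $\langle n,\cdot\rangle\ge0$. Thus $y+n^\perp$ separates $C_i$ and $C_j$. Any hyperplane separating them passes through their common point $y$ and separates $y+T_i$ from $y+T_j$. It contains $y+(T_i\cap T_j)$ and so equals $y+n^\perp$. Hence $y+n^\perp$ is the hyperplane we chose for this pair.

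In particular $h_y$ is constant when $y$ lies on no member of $\mathcal H$. By Proposition~\ref{prop:constant}, $h$ is locally constant on the part of $U$ off these hyperplanes.

Write each $H\in\mathcal H$ as $\{\ell_H=0\}$, where $\ell_H$ has unit gradient $n_H$. For $y\in H\cap U$, let $b_H(y)$ be the coefficient of $\sgn\langle n_H,\cdot\rangle$ in $h_y$. Take an open ball $V\subset U$ centered at $y$ that meets only those members of $\mathcal H$ passing through $y$. They cut $V$ into open convex sectors, on each of which both $h(x)$ and $h_y(x-y)$ are constant. By (\ref{eq:generic}) the two constants agree. If $z\in H\cap V$, a second use of (\ref{eq:generic}) gives
\[
h_z(v)=\lim_{t\downarrow0}h_y(z-y+tv)\quad\text{for almost all } v.
\]
The right side is a sign sum in $v$ in which $\sgn\langle n_H,v\rangle$ has coefficient $b_H(y)$. Therefore $b_H(z)=b_H(y)$. Since $H\cap U$ is connected, $b_H$ is constant on it.

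Finally, append halfspaces to the system so as to subtract $b_H\sgn\ell_H$ from $h$ for each $H\in\mathcal H$ meeting $U$. The tangent coverage functions of the new system are constant at all points of $U$. Proposition~\ref{prop:constant} and the connectedness of $U$ finish the proof.
\end{proof}

We are left with cones, which we treat by induction on the dimension. The plane needs its own argument because removing the origin disconnects a line.

\begin{proposition}\label{prop:cones}
If the targets are cones with apex $0$ and $D$ is linear, then $h$ is a sign sum.
\end{proposition}
\begin{proof}
It suffices to show that $h$ agrees with a sign sum away from the origin. Indeed, $h$ is then a sign sum plus $c1_{\{0\}}$ for some $c$. By Proposition~\ref{prop:mu} and (\ref{eq:affine}), $D(x)$ is an affine function plus $c\|x\|$, and so $c=0$. When $d=1$ nothing more is needed, because $h$ is constant on each open halfline.

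Let $d=2$. Choose rays $R_1,\ldots,R_{2q}$ in counterclockwise order, with $q\ge2$ and angles satisfying $\theta_{j+q}=\theta_j+\pi$, that include all boundary rays of the targets. Read indices modulo $2q$, and let $W_j$ be the closed wedge between $R_j$ and $R_{j+1}$. For suitable constants,
\[
h=\sum_j\alpha_j1_{W_j}+\sum_j\beta_j1_{R_j}+\kappa1_{\{0\}},
\]
and Proposition~\ref{prop:mu} lets us compute $D$ from this expression. Consider a wedge or ray occupying the angles $[a,b]$, where $0\le b-a<\pi$. Its distance $f(\theta)$ from $u(\theta)$ equals $0$, $\sin(\theta-b)$, $1$, and $\sin(a-\theta)$ on the four successive intervals with endpoints $a$, $b$, $b+\pi/2$, $a+3\pi/2$, $a+2\pi$. As distributions on the circle,
\[
f''+f=\delta_a+\delta_b+1_{[b+\pi/2,\;a+3\pi/2]}.
\]
The target $\{0\}$ contributes $f''+f=1$, while the linear function $D$ must give $f''+f=0$. Cancellation of the point masses at $\theta_j$ and of the jumps at $\theta_j+\pi/2$ yields
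\[
\alpha_{j-1}+\alpha_j+2\beta_j=0,\qquad
\alpha_{j-1}+\beta_j=\alpha_{j+q}+\beta_{j+q}.
\]
By the first equation, the value of $h$ on $R_j\setminus\{0\}$ is the average of its values on the two sides. By the two together, the jumps $J_j=\alpha_j-\alpha_{j-1}$ satisfy $J_{j+q}=-J_j$. It follows that
\[
h(u(\theta))-\frac12\sum_{j=1}^qJ_j\sgn\sin(\theta-\theta_j)
\]
is constant, as required.

Let $d\ge3$ and $y\ne0$. The objective $D_y$ is linear. Every cone in the tangent system at $y$ contains the line $\R y$, so it is the sum of this line and a cone in $y^\perp$. The resulting system in $y^\perp$ has a linear objective. By induction its coverage function is a sign sum, and hence so is $h_y$. Now apply Proposition~\ref{prop:glue} to $U=\R^d\setminus\{0\}$, which meets every hyperplane in a connected set.
\end{proof}

We can now prove our main result.

\begin{proposition}\label{prop:main}
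The objective $D$ of a system is differentiable on an open convex set $U$ if and only if $h$ agrees on $U$ with a sign sum. In particular, $D\equiv0$ on $\R^d$ if and only if $h$ is a sign sum (\ref{eq:sign}) with $\sum_jb_j\ell_j\equiv0$.
\end{proposition}
\begin{proof}
If $D$ is differentiable on $U$, then $D_y$ is linear for every $y\in U$. Propositions~\ref{prop:cones} and \ref{prop:glue} show that $h$ agrees on $U$ with a sign sum.

For the converse, subtracting a sign sum changes $D$ by an affine function, so we may suppose that $h=0$ on $U$. Given $y\in U$, choose $r>0$ so that $B(y,2r)$ lies in $U$ and meets only targets containing $y$. For $x\in B(y,r)$, these are exactly the targets within distance $r$ of $x$. By Proposition~\ref{prop:mu} their total contribution to $D(x)$ is zero. The other terms are differentiable at $y$.

The last assertion follows from the case $U=\R^d$ and formula (\ref{eq:affine}).
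\end{proof}

The questions in the introduction now have a short answer. Observe that only one of the two systems is restricted.

\begin{proposition}\label{prop:recover}
Suppose the union of the targets of a Heron system contains no hyperplane, as happens when $d\ge2$ and the targets are bounded. Then every Heron system with the same objective has the same coverage function and the same MM maps. If in addition the targets of the first system are pairwise disjoint, then the second has the same targets and weights once repeated targets are merged.
\end{proposition}
\begin{proof}
Mark the second system with tildes. By Proposition~\ref{prop:main}, $\tilde h-h$ is a sign sum (\ref{eq:sign}). Suppose $b_j\ne0$ for some $j\ge1$. Since $\bigcup_iC_i$ is closed, the hyperplane $\{\ell_j=0\}$ contains a point $w$ lying in no $C_i$ and on none of the other hyperplanes. Near $w$ we have $h=0$, so $\tilde h$ takes the value $\tilde h(w)+|b_j|$ arbitrarily close to $w$. This is impossible, because a positive combination of indicators of closed sets is upper semicontinuous. Hence $\tilde h-h=b_0$, and (\ref{eq:euler}) gives $b_0=1-1=0$. The MM maps agree by Proposition~\ref{prop:mm}.

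Suppose the $C_i$ are disjoint. Each $\tilde C_j$ is connected and lies in $\bigcup_iC_i$, so it lies in a single $C_i$. The targets lying in $C_i$ satisfy $\sum_j\tilde\gamma_j1_{\tilde C_j}=\gamma_i1_{C_i}$, and (\ref{eq:euler}) shows that their weights sum to $\gamma_i$. Every point of $C_i$ must then belong to all of them.
\end{proof}

In all four numerical examples of \cite{CL} the targets are bounded and disjoint, so the objective determines them.

\section{Targets Seen from Afar.}

So far we have recognized targets by the singularities of $D$. When $S$ misses the targets, an observer confined to $S$ sees no singularities. We now ask what such an observer can learn about compact targets in the plane.

Let $\sigma_i(\omega)=\max_{y\in C_i}\langle y,u(\omega)\rangle$ be the support function of $C_i$. Its derivative $p_i=\sigma_i'$ exists almost everywhere, and the normal line of $C_i$ with outward direction $u(\omega)$ is $\{x:\langle x,u'(\omega)\rangle=p_i(\omega)\}$. Call two sets \emph{parallel} if their support functions differ by a constant, as for concentric disks. Outside the larger set their distance functions also differ by a constant. This ambiguity cannot be avoided.

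All the ambiguities are captured by the power sums
\[
s_n(\omega)=\sum_i\gamma_ip_i(\omega)^n,\qquad n=0,1,2,\ldots.
\]
The criterion below resembles the moment conditions for the Radon transform \cite{Helgason}. Describing planar distance functions through lines is also the idea behind the kinetic formulation of the eikonal equation \cite{JP}.

\begin{proposition}\label{prop:far}
The objective of a system of compact sets in $\R^2$ is constant outside some disk if and only if, almost everywhere, $s_0=s_1=s_2=0$ and each $s_n$ with $n\ge3$ equals a homogeneous polynomial of degree $n-3$ in $\cos\omega$ and $\sin\omega$ (possibly zero).
\end{proposition}
\begin{proof}
First let $C$ be a smooth set of positive curvature inside the circle of radius $r$ about the origin. Put $p=\sigma'$ and $\alpha=\arcsin(p/r)$. The outward normal ray with direction $u(\omega)$ crosses the circle at the angle $\theta=\omega+\alpha(\omega)$, and there $\partial_rd(ru(\theta),C)=\cos\alpha$. Fix an integer $m$ and let $F(\alpha)=\int_0^\alpha e^{-\ii m\beta}(1-\cos\beta)\,d\beta$. A change of variables and an integration by parts give
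\begin{align*}
\int_0^{2\pi}[1-\partial_rd(ru(\theta),C)]e^{-\ii m\theta}d\theta
&=\int_0^{2\pi}e^{-\ii m\omega}F'(\alpha)(1+\alpha')\,d\omega\\
&=\int_0^{2\pi}e^{-\ii m\omega}[F'(\alpha)+\ii mF(\alpha)]\,d\omega.
\end{align*}
Equality of the outer expressions extends by approximation to every compact convex set inside the circle. Indeed, the distance and support functions of the approximating sets are convex and uniformly Lipschitz, so their gradients converge boundedly wherever the limits are differentiable \cite[Theorem 24.5]{Rockafellar}.

The function $F'+\ii mF$ vanishes at 0 and has derivative $e^{-\ii m\alpha}\sin\alpha$. Hence
\[
F'(\alpha)+\ii mF(\alpha)=\int_0^{p/r}zg(z)\,dz,\qquad
g(z)=\frac{e^{-\ii m\arcsin z}}{\sqrt{1-z^2}}=\sum_{j\ge0}a_j(m)z^j.
\]
Summing over the targets, we obtain for large $r$
\[
\int_0^{2\pi}[s_0-\partial_rD(ru(\theta))]e^{-\ii m\theta}d\theta
=\sum_{n\ge2}\frac{a_{n-2}(m)}{nr^n}\int_0^{2\pi}s_n(\omega)e^{-\ii m\omega}d\omega.
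\]
We have $a_0=1$ and $a_1=-\ii m$. The equation $(1-z^2)g''-3zg'+(m^2-1)g=0$ supplies the recurrence
\[
(j+1)(j+2)a_{j+2}=[(j+1)^2-m^2]a_j.
\]
Thus $a_{n-2}(m)=0$ exactly when $|m|$ is one of $n-3,n-5,\ldots$. These frequencies span the homogeneous polynomials of degree $n-3$, and there are none when $n=2$. It follows that $\partial_rD$ vanishes for all large $r$ if and only if the stated conditions hold for every $n\ne1$. In that case the limit $d(ru(\theta),C_i)-r\to-\sigma_i(\theta)$ shows that $D(ru(\theta))=-\sum_i\gamma_i\sigma_i(\theta)$ for large $r$. This function is constant if and only if $s_1=0$.
\end{proof}

The conditions imply $s_n(\omega+\pi)=(-1)^{n+1}s_n(\omega)$. Consequently the finitely supported measure
\[
\sum_i\gamma_i\bigl[\delta_{p_i(\omega)}+\delta_{-p_i(\omega+\pi)}\bigr]
\]
has all moments zero and vanishes. It counts the normal lines parallel to $u(\omega)$ without regard to orientation. So the distant values of $D$ always determine the weighted normal lines of the targets in almost every direction. Much more is true for targets with real analytic support functions, a class containing points, disks, and ellipses.

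\begin{proposition}\label{prop:analytic}
Let the targets of a system in $\R^2$ be compact and pairwise nonparallel, with real analytic support functions. If $D$ is constant on an open disk in the unbounded component of $\R^2\setminus\bigcup_iC_i$, then all the weights are zero.
\end{proposition}
\begin{proof}
The map $(t,\omega)\mapsto(\sigma_i+t)u+p_iu'$, with $t>0$, parametrizes the complement of $C_i$. Its Jacobian is $\sigma_i+\sigma_i''+t>0$, and $t$ is the distance to $C_i$. Hence $D$ is analytic off the targets and is constant on the whole unbounded component. Proposition~\ref{prop:far} applies.

Discard the targets of weight zero, and suppose that $k\ge1$ remain. Vandermonde's formula gives the classical identity
\[
\Delta(\omega):=\det\bigl(s_{a+b}\bigr)_{a,b=0}^{k-1}
=\prod_i\gamma_i\prod_{i<j}(p_i-p_j)^2.
\]
The factors $p_i-p_j$ are analytic and not identically zero, so $\Delta\not\equiv0$. In each term of the determinant the $k$ subscripts sum to $k(k-1)$. Thus $\Delta$ is a trigonometric polynomial of degree at most $k(k-1)-3k$. In particular it has fewer than $2k(k-1)$ zeros per period, counted with multiplicity. On the other hand, $p_i-p_j$ vanishes at both a maximum and a minimum of $\sigma_i-\sigma_j$. The product therefore has at least $4\binom k2=2k(k-1)$ zeros, a contradiction.
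\end{proof}

Apply this to the difference of two Heron systems with analytic support functions, after combining parallel targets. If their objectives agree on one such disk, however small or remote, then they give the same total weight to each class of parallel sets. Smoothness cannot replace analyticity here, as the orientations of the normals may then be lost.

\begin{proposition}\label{prop:smooth}
There are two Heron systems of compact, strictly convex, $C^\infty$ targets in $\R^2$ whose objectives agree outside a disk, but whose measures $\sum_i\gamma_i\delta_{p_i(\omega)}$ differ for every $\omega$.
\end{proposition}
\begin{proof}
For a smooth function $f$ on the circle, let $[f]$ denote the map $\omega\mapsto\delta_{f(\omega)}$. We compute modulo the group $M$ generated by those $[f]$ for which $f$ has mean zero. Fix smooth functions $\phi_1,\phi_2$ of mean 1 supported on disjoint closed arcs. If $f$ and $g$ have the same mean $c$ and agree on the support of $\phi_j$, then
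\[
[f]-[g]=[f-c\phi_j]-[g-c\phi_j]\in M.
\]
Given any $f$ and $g$ of mean $c$, some third function of mean $c$ agrees with $f$ on the first arc and with $g$ on the second. Hence $[f]\equiv[g]$ whenever the means are equal. The identity $[c\phi_1]+[c\phi_2]=[c\phi_1+c\phi_2]+[0]$ now gives $2[c]\equiv[2c]$ for constants $c$. Therefore
\[
[2]-2[1]+2[-1]-[-2]=\sum_{i=1}^k[f_i]-\sum_{i=1}^k[g_i]
\]
for some smooth $f_i,g_i$ of mean zero. The two sums have equal length because the left side has total mass zero.

The antiderivatives of the $f_i$ and $g_i$ are periodic. After adding a large constant they satisfy $\sigma+\sigma''>0$, and so are support functions of smooth strictly convex sets. Giving every set weight $1/k$ produces two Heron systems whose measures differ for every $\omega$. Their difference has
\[
s_n=\frac1k(2^n-2)[1-(-1)^n].
\]
This is zero for $n=1$ and for even $n$. For odd $n\ge3$ it is a multiple of $(\cos^2\omega+\sin^2\omega)^{(n-3)/2}$. By Proposition~\ref{prop:far} the objectives differ by a constant outside a disk. Replacing one target by a larger parallel set removes the constant.
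\end{proof}

This ambiguity is of a new kind. Passing to parallel sets does not change the measure $\sum_i\gamma_i\delta_{p_i(\omega)}$. Neither does passing to compact targets with the same coverage function, since the weight of a normal line is the $\mu_x$ mass of that line for a point $x$ far out along it.

\section{Conclusion}

An MM algorithm is built from a formula for the objective, and different formulas generally give different algorithms. For the generalized Heron problem we have found the exact extent of this freedom. The algorithm of Chi and Lange is equivalent to the coverage function, and the objective determines the coverage function up to identities of Viviani's type. For bounded targets in dimension at least two there is no freedom at all.

Our results concern uniqueness, and we have not shown that targets can be recovered stably from noisy values of $D$. We also do not know whether Proposition~\ref{prop:analytic} holds in higher dimensions, or whether the smoothed objective $\sum_i\gamma_i\sqrt{d(x,C_i)^2+\epsilon}$ for a single $\epsilon>0$ always determines the coverage function of a Heron system.

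\end{document}
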